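\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{center}
\Large\bf The normal mixture is least favourable for clustering\\ high-dimension, low-sample-size data
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how well high-dimension, low-sample-size (HDLSS) data can be clustered when the populations are unknown and restricted only through second moments. The variables may be dependent and heavy-tailed, and the covariance matrices may differ. First, we show that such data carry, to leading order, at least as much information about the labels as a certain Gaussian matrix. From this comparison we obtain the exact asymptotic minimax risk for any fixed number of classes. It equals the Bayes risk for a spherical normal mixture, even at separations too small for principal component analysis (PCA) on normal data. Next, we give the sharp threshold for recovering every label and attain it in polynomial time. Finally, we give an example in which PCA loses the whole benefit of a growing sample.
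\end{abstract}

\section{Introduction}
In high-dimension, low-sample-size (HDLSS) data, the number $d$ of variables far exceeds the number $n$ of observations. The geometry of such data was described by Hall et al.\ (2005) and Jung and Marron (2009). Yata and Aoshima (2015) turned to mixtures. With $n$ fixed, they showed that sample principal component (PC) scores separate the classes under a few moment conditions, without normality or a mixing assumption. This matters for data such as gene expressions, whose distribution is unknown. Their conditions are only sufficient, however, and do not weaken as $n$ increases.

Sharp results have required much more of the populations. For spherical normal mixtures, Ndaoud (2022) and Chen and Yang (2021) found the threshold for exact recovery, and Montanari and Wu (2024) studied the Bayes risk as $d/n\to\infty$. Giraud and Verzelen (2019) and Abbe et al.\ (2022) gave exponential error rates for sub-Gaussian noise. Huang and Gu (2025) obtained sharp exponents for well-conditioned noise that is normal or made of independent blocks. Jana et al.\ (2024) allowed heavy tails, but compared the separation with the length of the whole noise vector. For symmetric matrices with independent noise entries, Krzakala et al.\ (2016) proved universality over known smooth channels, and Ding et al.\ (2020) reached the spectral threshold under heavy tails. The entries of a Gram matrix are dependent, so these two results do not apply to it.

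Our main contribution is to find the exact limits of clustering HDLSS data under second-moment conditions alone. The limits are those of the normal mixture. Dependence, heavy tails and ignorance of the distribution cost nothing, even in the constants.

Let $\Pi_1,\dots,\Pi_k$ be populations on $\mathbb R^d$ with means $\mu_a$, covariance matrices $\Sigma_a$ and fixed mixing proportions $\varepsilon_a>0$. Let $(y_j,x_j)$, $j=1,\dots,n$, be independent copies of $(y,x)$, where $y=a$ with probability $\varepsilon_a$ and $x$ is drawn from $\Pi_y$. Only $X=(x_1,\dots,x_n)$ is observed. Write $P$ for the law of $(y,x)$, $\mu$ and $\Sigma$ for the mean and covariance matrix of $x$, and $\xi=x-\mu_y$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

To describe the shape formed by the means, fix distinct vectors $\theta_1,\dots,\theta_k$ spanning $\mathbb R^r$ with $\sum_a\varepsilon_a\theta_a=0$. Put
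\[
m_{ab}=\theta_a^T\theta_b,\qquad M_{ij}=m_{y_iy_j},\qquad B=\sum_a\varepsilon_a\theta_a\theta_a^T .
\]
We let $n\to\infty$. The dimension $d$ and three positive numbers $\Delta,\tau,\delta$ depend on $n$, with $\delta\to0$. Let $\cP_n$ be the set of all $P$ that satisfy the following conditions.
\begin{condition}
$\max_a\|\Sigma_a\|\le\delta\Delta$.
\end{condition}
\begin{condition}
$\|E(\xi\xi^T1_A)\|_F\le\tau^{1/2}\{P(A)+\delta\}$ for every event $A$.
\end{condition}
\begin{condition}
$|(\mu_a-\mu)^T(\mu_b-\mu)-\Delta m_{ab}|\le\delta\Delta$ for all $a,b$.
\end{condition}
Condition 1 is the first condition of Yata and Aoshima (2015). Condition 2 with $A=\{y=a\}$ says that $\tr(\Sigma_a^2)\le\{1+o(1)\}\tau$, and it asks the same of every subpopulation of non-negligible size. For the usual HDLSS models this extra requirement is automatic; see Section 4.1. Condition 3 leaves the location and orientation of the means free. The difficulty of the problem will be measured by
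\[
\gamma_n=\Delta(n/\tau)^{1/2}.
\]
The consistency theorems of Yata and Aoshima (2015) assume $\tau/\Delta^2\to0$, that is, $\gamma_n^2/n\to\infty$. We shall see that the transitions occur when $\gamma_n^2$ is of order $1$ and of order $\log n$.

Section 2 introduces the normal benchmark and gives the results for two classes. Section 3 gives the comparison theorem, the minimax risk and the threshold for exact recovery for any $k$. Section 4 contains examples. The proofs of the theorems and the proposition are in the Appendix.

\section{Limits of clustering for two-class mixture model}
\subsection{Preliminary}
The definitions in this subsection apply to any $k$. When $\gamma_n$ is bounded we use the minimax risk
\[
\cR_n=\inf_{\hat M}\sup_{P\in\cP_n}\binom n2^{-1}\sum_{i<j}E\{\hat M_{ij}(X)-M_{ij}\}^2 .
\]
For equal proportions and equidistant means we may take $M_{ij}=1(y_i=y_j)-1/k$. Then $\cR_n$ is the squared error in predicting whether two observations belong together. We say that \emph{exact recovery is possible} if some procedure returns the true partition with probability tending to one, uniformly over $\cP_n$.

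Our benchmark is the Gaussian matrix $G$ with entries
\begin{equation}\label{G}
G_{ij}=\gamma_nM_{ij}/n+g_{ij}\quad(i<j),
\end{equation}
where the $g_{ij}$ are independent $N(0,1/n)$ variables. Lelarge and Miolane (2019) proved that, for $\gamma_n=\gamma$ outside a countable set, the minimum mean squared error of $M_{12}$ given $G$ converges to
\[
R(\gamma)=\|B\|_F^2-\|Q_\gamma\|_F^2 .
\]
Here $Q_\gamma$ maximizes, over positive semidefinite $r\times r$ matrices $Q$,
\[
-\frac{\gamma^2}4\|Q\|_F^2+E\log\sum_a\varepsilon_a\exp\Big(\gamma z^TQ^{1/2}\theta_a+\gamma^2\theta_a^TQ\theta_y-\frac{\gamma^2}2\theta_a^TQ\theta_a\Big),
\]
where $z\sim N(0,I_r)$ is independent of $y$. The function $R$ is nonincreasing. We denote by $R(\gamma\pm)$ its one-sided limits, taken outside the exceptional set.

The corresponding normal mixture is
\begin{equation}\label{normal}
\Pi_a=N\{\Gamma\theta_a,(\tau/d)^{1/2}I_d\},\quad\text{where $\Gamma$ is $d\times r$ with independent $N(0,\Delta/d)$ entries.}
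\end{equation}
Montanari and Wu (2024, Theorem 4.4 of the arXiv version) proved that if $d/n\to\infty$ and $\gamma_n=\gamma$ lies outside a countable set, then the Bayes risk for $M$ in (\ref{normal}) has lower limit at least $R(\gamma)$. For our lower bounds only, we assume a condition that places (\ref{normal}) in $\cP_n$.
\begin{condition}
$d\delta^2/n\to\infty$.
\end{condition}

\subsection{Minimax risk and exact recovery when $k=2$}
Take $\theta_1=(\varepsilon_2/\varepsilon_1)^{1/2}$ and $\theta_2=-(\varepsilon_1/\varepsilon_2)^{1/2}$. These are the limits of the normalized first PC score in Yata and Aoshima (2015). With $\Delta_{1,2}=\|\mu_1-\mu_2\|^2$, we have $\Delta\sim\varepsilon_1\varepsilon_2\Delta_{1,2}$.

\begin{theorem}\label{t1}
Let $k=2$ and assume Condition 4.

(i) If $\varepsilon_1=\varepsilon_2$ and $\gamma_n\to\gamma\in(0,\infty)$, then $\cR_n\to1-q^2$, where $q$ is the largest solution of
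\[
q=E\tanh^2(\gamma^2q+\gamma q^{1/2}z),\qquad z\sim N(0,1).
\]
The limit is below the trivial value $1$ if and only if $\gamma>1$.

(ii) If $\gamma_n^2/(8\varepsilon_1\varepsilon_2\log n)\to c\in(0,\infty)\setminus\{1\}$, then exact recovery is possible if and only if $c>1$ and $n\delta\to0$. In that case it is possible in polynomial time.
\end{theorem}

For two equally likely classes, the boundaries are therefore
\[
n\Delta_{1,2}^2=16\tau\quad\text{for beating a guess},\qquad n\Delta_{1,2}^2=32\tau\log n\quad\text{for making no error}.
\]

\section{Limits of clustering for multiclass mixture model}
\subsection{Comparison with the Gaussian matrix and the minimax risk}
Let $I(\cdot\,;\cdot)$ denote mutual information. One channel is called less noisy than another if it carries at least as much information about every variable generated from the input (K\"orner and Marton, 1977). The next result says that HDLSS data are less noisy than $G$ up to a negligible error.

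\begin{theorem}\label{t2}
Suppose that $\gamma_n$ is bounded. Let $P$ be drawn from a finitely supported prior on $\cP_n$. Let $U$ be a finite-valued function of $y_1,\dots,y_n$ and independent randomization. Then
\[
I(U;X)\ge I(U;G)-o(n),
\]
uniformly over the prior and $U$.
\end{theorem}

Since the prior is arbitrary, Theorem \ref{t2} accounts for our ignorance of the populations. It leads to the main result.

\begin{theorem}\label{t3}
Let $\gamma_n\to\gamma\in(0,\infty)$. Then $\limsup\cR_n\le R(\gamma-)$. Under Condition 4, $\liminf\cR_n\ge R(\gamma+)$, so that for all but countably many $\gamma$
\[
\lim_{n\to\infty}\cR_n=\|B\|_F^2-\|Q_\gamma\|_F^2 .
\]
\end{theorem}

Thus a single estimator does as well on every member of $\cP_n$ as the Bayes rule does on (\ref{normal}).

\begin{remark}\rm
Theorem \ref{t3} applies below the spectral threshold as well. For $k=2$ that threshold is $\gamma=1$, but $R(\gamma)<1$ for some $\gamma<1$ when $\min(\varepsilon_1,\varepsilon_2)<1/2-1/(2\sqrt3)$ (Lelarge and Miolane, 2019, Section 2.4). Hence clustering in this range does not depend on knowing the likelihood.
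\end{remark}

\begin{remark}\rm
The inner products of the observations need not be approximately normal, so we do not use a limit theorem for them. We replace the columns of $G$ by observations one at a time. At each step, the Bayes rule for the Gaussian column is approximated by a function that is affine in each entry. Its squared error is then a convex quadratic in each entry, which two moments suffice to control. Lemma \ref{emul} does this simultaneously for exponentially many functions, so the function may depend on all the earlier observations.
\end{remark}

\subsection{Misclustering rate and exact recovery}
Define
\[
J_{ab}=(\theta_a-\theta_b)^TB(\theta_a-\theta_b),\qquad\rho_n=\frac{\gamma_n^2}8\min_{a\ne b}J_{ab}.
\]
The misclustering rate is the proportion of wrong labels, minimized over permutations of the class names.

\begin{theorem}\label{t4}
Suppose that $\gamma_n\to\infty$ and $\gamma_n^2/n\to0$.

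(i) For each $\eta>0$ there is a polynomial-time procedure whose misclustering rate is
\[
O_P\{e^{-(1-\eta)\rho_n}+\delta\}
\]
uniformly over $\cP_n$. In particular, exact recovery is possible in polynomial time if $n\delta\to0$ and $\liminf\rho_n/\log n>1$.

(ii) Under Condition 4, exact recovery is impossible if $n\delta\not\to0$ or $\liminf\rho_n/\log n<1$.
\end{theorem}

The exponential term needs no tail condition, for the following reason. Given one observation, its inner products with the others are independent. The influence function of Catoni (2012) then yields normal tails from their variance alone.

\section{Examples}
\subsection{Populations satisfying Condition 2}
Suppose that, for all $a$ and all symmetric matrices $\Omega$,
\begin{equation}\label{quad}
\tr(\Sigma_a^2)\le\tau\quad\text{and}\quad\var(\xi^T\Omega\xi\mid y=a)\le\delta^2\tau\|\Omega\|_F^2 .
\end{equation}
Then $E(\xi^T\Omega\xi1_A)\le\tau^{1/2}\|\Omega\|_F\{P(A)+\delta\}$, which is Condition 2. For example, let $\xi=\Sigma_a^{1/2}z$ in class $a$, where the coordinates of $z$ are standardized and four-wise independent, with fourth moments at most $C$. The variance in (\ref{quad}) is at most $(C+1)\|\Sigma_a\|^2\|\Omega\|_F^2$. Hence the second part of (\ref{quad}) follows from Condition 1 as soon as $(C+1)\gamma_n^2\le n$.

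Fourth moments are not needed. Let $\Sigma_a=I_d$ and $\tau=d$, and suppose that $E|\xi^T\Omega\xi-\tr\Omega|\le\delta^2d$ for $0\le\Omega\le I_d$. This is the weak concentration property used for the Marchenko--Pastur law (Yaskov, 2016). Take $\Omega=E(\xi\xi^T1_A)$ and $s=\|\Omega\|_F/d^{1/2}$. Then $s^2\le P(A)s+\delta^2$, so that $s\le P(A)+\delta$, which is again Condition 2.

\subsection{A case in which PCA fails}
Let $\hat u_1$ be a leading unit eigenvector of $P_nX^TXP_n$, where $P_n=I_n-1_n1_n^T/n$. Its entries $\hat u_{1j}$ are proportional to the first sample PC scores.

\begin{proposition}\label{p1}
Let $k=2$ and $\varepsilon_1=\varepsilon_2$. For any positive sequences $\delta\to0$ and $\gamma_n=o(n^{1/2})$, there are corresponding $d,\Delta,\tau$ and $P\in\cP_n$, with $\Sigma_1=\Sigma_2$ and $\|\xi\|$ constant, for which $n^{-1/2}\sum_j\hat u_{1j}\theta_{y_j}\to0$ in probability.
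\end{proposition}

In the worst case, then, the first PC score needs $\Delta^2$ of order $\tau$ however large $n$ is. By Theorem \ref{t4}, $\Delta^2\gg\tau/n$ is enough for a vanishing misclustering rate. Deleting the diagonal of $X^TX$ does not help in this example, because the diagonal is constant.

\section{Concluding remarks}
We have found the minimax risk and the threshold for exact recovery over a nonparametric class of HDLSS mixtures. Both agree with the normal theory. The one additional requirement is $n\delta\to0$ for exact recovery, and it is necessary.

The results have the following limitations. (i) The estimator in Theorem \ref{t3} comes from a minimax theorem and an exhaustive search, so it is not a practical algorithm. Below the spectral threshold, none is expected even for $G$ (Lelarge and Miolane, 2019, Conjecture 10). (ii) The procedures use the parameters that define $\cP_n$, although not $\mu$, $\mu_a$, $\Sigma_a$ or the distributions. (iii) The number of classes is fixed and the distances between the means are of one order. (iv) For bounded $\gamma_n$ we treat the squared error, and make no claim about the exact misclustering rate.

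\appendix
\section{Appendix}
Throughout, $\omega=(y,x)$ and $\gamma_n^2=O(n)$. Constants $C$ may depend on the $\varepsilon_a$, the $\theta_a$, the fixed parameters of a lemma, and a bound on $\gamma_n$ when one is assumed. Further dependence is shown by a subscript. Conditions 1 to 3 give $\|\Sigma\|\le C\Delta$ and $\|\Sigma\|_F\le C\tau^{1/2}$. For independent $\omega,\omega'$ they also give
\begin{equation}\label{dec}
(n/\tau)^{1/2}(x-\mu)^T(x'-\mu)=\gamma_nm_{yy'}+e(\omega,\omega')+(n/\tau)^{1/2}\xi^T\xi',\qquad Ee^2\le C\gamma_n^2\delta,
\end{equation}
because $E\{(\mu_a-\mu)^T\xi\}^2\le C\delta\Delta^2$.

To deal with the unknown $\mu$, let $\hat\mu$ and $\check\mu$ be the means of two separate batches of $n_0$ observations, and put
\[
K(x,x')=\{(x-\hat\mu)^T(x'-\check\mu)+(x-\check\mu)^T(x'-\hat\mu)\}/2 .
\]
With $\beta(x)=(n/\tau)^{1/2}\{(\hat\mu-\mu)^T(\check\mu-\mu)-(x-\mu)^T(\hat\mu+\check\mu-2\mu)\}/2$, we have
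\begin{equation}\label{cen}
(n/\tau)^{1/2}\{K(x,x')-(x-\mu)^T(x'-\mu)\}=\beta(x)+\beta(x'),\qquad E\beta(x)^2\le Cn/n_0 .
\end{equation}

\subsection{Lemmas and their proofs}
\begin{lemma}\label{cut}
Let $v_1,\dots,v_t$, $t\le n$, be i.i.d.\ vectors with $S=E(v_1v_1^T)$. With maxima over $c,c'\in[-1,1]^t$,
\begin{align*}
\text{(i)}\quad&E\max\Big\|S^{1/2}\sum_jc_jv_j\Big\|\le n\|S\|+2n^{1/2}\|S\|_F,\\
\text{(ii)}\quad&E\max\sum_{i\ne j}c_ic'_jv_i^Tv_j\le4n^2\|S\|+16n^{3/2}\|S\|_F .
\end{align*}
\end{lemma}
\begin{proof}
Let $s_j$ be independent random signs. For a bounded set $\mathcal U$ and an index set $D$, symmetrization and contraction (Ledoux and Talagrand, 1991, Chapter 4) give
\begin{equation}\label{sym}
E\sup_{u\in\mathcal U}\sum_{j\in D}|u^Tv_j|\le n\sup_{u\in\mathcal U}\|S^{1/2}u\|+2E\sup_{u\in\mathcal U}u^T\sum_{j\in D}s_jv_j .
\end{equation}
Taking $\mathcal U=\{S^{1/2}u:\|u\|\le1\}$ gives (i).

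The sum in (ii) is four times the average, over all subsets $D$, of the sum over $i\in D$ and $j\notin D$. Fix $D$, condition on $(v_j)_{j\notin D}$, and apply (\ref{sym}) to $\mathcal U=\{\sum_{j\notin D}c'_jv_j\}$. The first term is bounded by (i). The second has mean $2\sum_{j\notin D}E|v_j^T\sum_{i\in D}s_iv_i|\le2n^{3/2}\|S\|_F$.
\end{proof}

For $\nu\le1$, call a vector $w=w(\omega)$ \emph{$\nu$-regular} if $\|E(ww^T)\|\le\nu n^{-1/2}$ and $\|E(ww^T1_A)\|_F\le P(A)+\nu$ for all $A$. If $\gamma_n$ is bounded, then $\tau^{-1/4}\xi$, multiplied by any indicator, is $\nu$-regular with $\nu=\delta\max(1,\gamma_n)\to0$.

In the next two lemmas, $w$ is $\nu$-regular, $\omega_0,\dots,\omega_t$ are i.i.d., and $t\le n$. We write $w_j=w(\omega_j)$, $W_j=n^{-1/2}w_0^Tw_j$ and $W=(W_1,\dots,W_t)$. The vector $g\sim N(0,I_t/n)$ is independent of these. The symbols $E_0$ and $P_0$ refer to integration over $\omega_0$ and $g$ only.

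\begin{lemma}\label{reg}
(i) Let $f$ be a fixed function of $\omega_0$. If $|f|\le1$, then $E|E_0(fW_j)|\le\nu/n$. If $0\le f\le1$, then $E[E_0\{f(W_j^2-1/n)\}]_+\le3\nu/n$.

(ii) There is $\Xi=\Xi(\omega_1,\dots,\omega_t)\ge0$ with $E\Xi\le C\nu$ such that, for all index sets $D$ and all $c\in[-1,1]^t$, both $E_0\sum_{j\in D}W_j^2$ and $E_0(\sum_{j\in D}c_jW_j)^2$ are at most $|D|/n+\Xi$.
\end{lemma}
\begin{proof}
Write $S_f=E(fww^T)$ and $S=S_1$. The first bound follows from $\|E(fw)\|\le\|S\|^{1/2}$. For $0\le f\le1$, integration over level sets gives $\|S_f\|_F\le Ef+\nu$. Hence
\[
E(w^TS_fw-Ef)_+=\sup_A\{\tr(S_fS_{1_A})-P(A)Ef\}\le3\nu,
\]
which is the second bound. For (ii), note that $E_0(W_iW_j)=w_i^TSw_j/n$, and take
\[
\Xi=\frac1n\sum_j(w_j^TSw_j-1)_++\frac1n\max_c\sum_{i\ne j}c_ic_jw_i^TSw_j .
\]
The first term has mean at most $3\nu$. For the second, apply Lemma \ref{cut}(ii) to $S^{1/2}w_j$, using $\|S^2\|\le\nu^2/n$ and $\|S^2\|_F\le2\nu n^{-1/2}$.
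\end{proof}

For an integer $L$ and a finite set $\cC\subset\mathbb R$ containing $0$, let $\cT(L,\cC)$ be the set of functions $T$ on $\mathbb R^t$ of the following form, with complex $|\alpha_l|\le1$ and $c_l\in\cC^t$. To each we attach a function $\tilde T$ that is affine in every coordinate:
\[
T(v)=\sum_{l=1}^L\alpha_l\exp(\ii c_l^Tv),\qquad\tilde T(v)=\sum_{l=1}^L\alpha_le^{-\|c_l\|^2/(2n)}\prod_{j=1}^t(1+\ii c_{lj}v_j).
\]
These products are the ones McLeish (1974) used to prove martingale central limit theorems. We shall use, for real $u$ and $s$,
\begin{equation}\label{log}
|1+\ii u|\le e^{u^2/2},\qquad|\log\{1+\ii(u+s)\}-\log(1+\ii u)-\ii s|\le|s|(|u|+|s|).
\end{equation}
The second inequality holds because $\log(1+\ii u)-\ii u$ has derivative $u/(1+\ii u)$.

\begin{lemma}\label{emul}
Fix $H$, $L$ and $\cC$, and let $A$ be an event for $\omega_0$. As $n\to\infty$ and $\nu\to0$,
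\[
E\sup_{T\in\cT(L,\cC),\ \sigma\in[-H,H]^t}\Big[E_0\big\{1_A\big(|\tilde T(\sigma/n+W)|^2\wedge1\big)\big\}-P(A)E_0|T(\sigma/n+g)|^2\Big]_+\to0,
\]
uniformly in $t$, $A$, $w$ and the law of $\omega$.
\end{lemma}
\begin{proof}
Fix $\Lambda>1$ and $\kappa\in(0,1)$. Put $\alpha'_l=\alpha_l\exp\{\ii c_l^T\sigma/n-\|c_l\|^2/(2n)\}$ and
\[
F(v)=\Big|\sum_l\alpha'_l\prod_j(1+\ii c_{lj}v_j)\Big|^2 .
\]
By (\ref{log}), $|\tilde T(\sigma/n+W)|^2=F(W)+O_\Lambda(n^{-1/2})$ when $\|W\|^2\le\Lambda$. Also,
\[
E_0F(g)=\sum_{l,l'}\alpha'_l\overline{\alpha'_{l'}}\prod_j(1+c_{lj}c_{l'j}/n)=E_0|T(\sigma/n+g)|^2+O(1/n).
\]
Both statements remain true when the $\alpha'_l$ are rounded to a grid of mesh $1/n$. This leaves at most $e^{Cn}$ functions $F$.

Fix one of them. We use Lindeberg's replacement, but skip the steps that would be costly. For $j=1,\dots,t$ in turn, we choose $v_j=W_j$ or $v_j=g_j$ by a rule that depends on $\omega_1,\dots,\omega_j$ only. Let
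\[
\Psi_j=E_0\Big\{1_A\,1\Big(\sum_{i\le j}v_i^2\le\Lambda\Big)F(v_1,\dots,v_j,g_{j+1},\dots,g_t)\Big\}.
\]
Averaging $1_A1(\sum_{i<j}v_i^2\le\Lambda)F(v_1,\dots,v_{j-1},s,g_{j+1},\dots,g_t)$ over $g$ gives a quadratic $q_0+q_1s+q_2s^2$. Its coefficients are functions of $\omega_0,\dots,\omega_{j-1}$ bounded by $C_\Lambda$, and $q_2\ge0$. Put
\[
\Upsilon_j=E_0\{q_1W_j+q_2(W_j^2-1/n)\}.
\]
If $\Upsilon_j\le\nu^{1/2}/n$, choose $v_j=W_j$. Otherwise choose $v_j=g_j$ and place $j$ in a set $D_F$. Since $\Psi_{j-1}=E_0(q_0+q_2/n)$ and $F\ge0$, we have $\Psi_j\le\Psi_{j-1}+\nu^{1/2}/n$ in either case. Therefore
\begin{equation}\label{psi}
\Psi_t\le P(A)E_0F(g)+\nu^{1/2}.
\end{equation}

By Lemma \ref{reg}(i) and Markov's inequality, $j\in D_F$ has probability at most $C_\Lambda\nu^{1/2}$ given $\omega_1,\dots,\omega_{j-1}$. Hence
\begin{equation}\label{few}
P\Big(\max_F|D_F|>\kappa n\Big)\le e^{Cn}2^n(C_\Lambda\nu^{1/2})^{\kappa n}\to0 .
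\end{equation}

Suppose now that $\max_F|D_F|\le\kappa n$ and $\Xi\le\kappa$. By Lemma \ref{reg}(ii), for each $F$ the following hold outside an event of $P_0$-probability at most $3/\Lambda+C\kappa^{1/2}$:
\[
\|W\|^2+\|g\|^2\le\Lambda,\qquad\sum_{j\in D_F}u_j^2+\max_l\Big(\sum_{j\in D_F}c_{lj}u_j\Big)^2\le\kappa^{1/2}\quad\text{for }u=W\text{ and }u=g .
\]
By (\ref{log}), the products over $D_F$ then equal $1+O(\kappa^{1/4})$, and the products over its complement are bounded by $C_\Lambda$. Thus $\|v\|^2\le\Lambda$ and $|F(W)-F(v)|\le C_\Lambda\kappa^{1/4}$.

Together with (\ref{psi}), this bounds the supremum in the lemma by $3/\Lambda+C_\Lambda\kappa^{1/4}+o(1)$ with probability tending to one. The supremum never exceeds one. Letting $\kappa\to0$ and then $\Lambda\to\infty$ completes the proof.
\end{proof}

For densities $p_1,p_0$ and $s\in(0,1)$, let $p_s=sp_1+(1-s)p_0$ and
\[
\cB_s=\inf_f\Big\{s\int(1-f)^2p_1+(1-s)\int f^2p_0\Big\}=s(1-s)-s^2(1-s)^2\int\frac{(p_1-p_0)^2}{p_s}.
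\]
The infimum is attained at $f=sp_1/p_s$. Taylor's formula for $s\mapsto p_s\log(p_s/p_0)$ gives
\begin{equation}\label{KL}
\mathrm{KL}(p_1\|p_0)=\int_0^1\frac{s(1-s)-\cB_s}{s^2(1-s)}\,ds .
\end{equation}
The integrand lies between $0$ and $\chi^2(p_1\|p_0)$, since $p_s\ge(1-s)p_0$. This route from quadratic comparisons to the less noisy order follows Makur and Polyanskiy (2018).

\begin{lemma}\label{trig}
For $H,\eta>0$ there are $L$ and $\cC$ with the following property. Let $t\le n$ and $s\in(0,1)$, and let $p_0,p_1$ be finite mixtures of laws $N(\sigma/n,I_t/n)$ with $\sigma\in[-H,H]^t$. Then some $T\in\cT(L,\cC)$ satisfies
\[
s\int|1-T|^2p_1+(1-s)\int|T|^2p_0\le\cB_s+\eta .
\]
\end{lemma}
\begin{proof}
Round the entries of each $\sigma$ towards zero to multiples of $\kappa$. This changes $p_0$ and $p_1$ by at most $\kappa$ in $L^1$. The likelihood ratio of a component to $N(0,I_t/n)$ is $\exp\{\sigma^Tv-\|\sigma\|^2/(2n)\}$, whose second moment is at most $e^{H^2}$. Sampling components independently (Maurey's argument) therefore shows that each $p_\ell$ is within $\kappa+e^{H^2/2}S^{-1/2}$ in $L^1$ of an average of $S$ rounded components.

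Choose $\kappa$ and $S$ to make this distance at most $\eta/4$. The optimal $f$ for the two averages then has risk at most $\cB_s+\eta/2$ under $p_0,p_1$. It has the form
\[
f(v)=\Phi(\sigma_1^Tv,\dots,\sigma_{2S}^Tv),\qquad\Phi(u)=\sum_{l\le S}a_le^{u_l}\Big/\sum_{l\le2S}a_le^{u_l},\quad a_l>0 .
\]
Whatever the $a_l$, the function $\Phi$ is $1$-Lipschitz with values in $[0,1]$. Each $\sigma_l^Tv$ has second moment at most $H^4+H^2$ under $p_0$ and $p_1$. So the argument of $\Phi$ lies in a fixed cube except with probability $\eta/4$.

Extend $\Phi$ from this cube to a periodic Lipschitz function by reflection. A Fej\'er mean, of an order depending only on $H$ and $\eta$, is uniformly within $\eta/8$ of it. That mean has values in $[0,1]$ and coefficients of modulus at most one. Substituting $u_l=\sigma_l^Tv$ gives $T$, and the entries of its frequency vectors lie in a fixed finite set.
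\end{proof}

For a function $\phi$ from $\mathbb R^d$ to the convex hull of the $\theta_a$, put
\[
\err(\phi)=E\{\phi(x)^T\phi(x')-m_{yy'}\}^2=\|E(\phi\phi^T)\|_F^2-2\|E(\phi\theta_y^T)\|_F^2+\|B\|_F^2 .
\]

\begin{lemma}\label{select}
Let $\gamma_n\to\gamma\in(0,\infty)$ and $\eta>0$. Given a list of $e^{o(n)}$ such functions, one can use $\eta n$ new unlabelled observations to select $\hat\phi$ with $E\err(\hat\phi)\le\min_\phi\err(\phi)+o(1)$, uniformly over $\cP_n$ and over lists of that size.
\end{lemma}
\begin{proof}
It suffices to estimate $\err(\phi)$ with error $o_P(1)$, uniformly over the list. Hoeffding's inequality handles $E(\phi\phi^T)$. It remains to estimate $\|E(\varphi\theta_y)\|^2$ for each coordinate $\varphi$ of each $\phi$.

Take $n_0=\lfloor\eta n/3\rfloor$ observations. Let $c_j$ be $\varphi(x_j)$ minus its sample mean, and put
\[
u=(n_0\Delta)^{-1}\sum_jc_jx_j=(n_0\Delta)^{-1}\sum_jc_j(x_j-\mu).
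\]
Lemma \ref{cut}(i) gives $\max_\varphi u^T\Sigma u=O_P(1)$. Over $n_0$ further pairs $(x,x')$, average the product of $\{\varphi(x)-\varphi(x')\}/2$ and $u^T(x-x')$, with the latter clipped at $\pm\Lambda_n$. Clipping causes a bias of at most $Cu^T\Sigma u/\Lambda_n$. If $\Lambda_n\to\infty$ slowly, Hoeffding's inequality shows that the average is uniformly within $o_P(1)$ of
\[
u^TE\{\varphi(x)(x-\mu)\}=\frac1{n_0}\sum_jc_jE_0\Big[\varphi(x_0)\Big\{m_{y_0y_j}+\frac{e(\omega_0,\omega_j)}{\gamma_n}+\frac{nW_j}{\gamma_n}\Big\}\Big].
\]
Here we used (\ref{dec}), with $w=\tau^{-1/4}\xi$.

The first of the three terms is uniformly $\|E(\varphi\theta_y)\|^2+o_P(1)$, by Hoeffding's inequality and $E\theta_y=0$. The second is at most $Cn_0^{-1}\sum_jE_0|e(\omega_0,\omega_j)|=o_P(1)$. For the third, let $D_\varphi=\{j:|E_0(\varphi W_j)|>\nu^{1/2}/n\}$. As in (\ref{few}), $\max_\varphi|D_\varphi|=o_P(n)$. The indices outside $D_\varphi$ contribute $O(\nu^{1/2})$. Those inside contribute $o_P(1)$ uniformly, by Lemma \ref{reg}(ii) and the Cauchy--Schwarz inequality.
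\end{proof}

\begin{lemma}\label{pilot}
Let $\gamma_n\to\infty$ and $\eta>0$. From $\eta n$ observations one can construct, in polynomial time, a classifier $f$ whose error probability on a new observation is $o_P(1)$ uniformly over $\cP_n$, up to a permutation of the classes that preserves $(m_{ab})$ and $(\varepsilon_a)$.
\end{lemma}
\begin{proof}
We use the method of Gu\'edon and Vershynin (2016). Take three batches of size $n_0=\lfloor\eta n/3\rfloor$ and form $K$ from two of them. On the third, let $Y_{ij}=K(x_i,x_j)/\Delta$ for $i\ne j$, and $Y_{jj}=0$. By (\ref{dec}), (\ref{cen}) and Lemma \ref{cut}(ii),
\[
E\max_{c,c'\in[-1,1]^{n_0}}c^T(Y-M)c'\le C_\eta n^2(\delta^{1/2}+\gamma_n^{-1}+n^{-1})=o(n^2).
\]
Let $\hat M$ be the Frobenius projection of $Y$ on the positive semidefinite matrices with diagonal entries at most $\max_am_{aa}$. This convex set contains $M$, so Grothendieck's inequality gives
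\[
\|\hat M-M\|_F^2\le\tr\{(Y-M)(\hat M-M)\}=o_P(n^2).
\]

With probability tending to one, the rows of $M$ take $k$ values at mutual distances of order $n^{1/2}$. A constant-factor approximation to $k$-means on the rows of $\hat M$ therefore mislabels $o_P(n)$ points (Lei and Rinaldo, 2015, Lemma 5.3). Name the groups so as to minimize $n_0^{-2}\|\hat M-(m_{\hat y_i\hat y_j})\|_F^2+\sum_a|\hat\varepsilon_a-\varepsilon_a|$, where $\hat y_j$ and $\hat\varepsilon_a$ are the resulting labels and proportions. With probability tending to one, the names are right up to a permutation of the stated kind. We take it to be the identity.

Let $\bar K_c(x)$ be the average of $K(x,x_j)/\Delta$ over group $c$. By (\ref{dec}), (\ref{cen}) and Lemma \ref{cut}(i), $E_0|\bar K_c(x_0)-m_{y_0c}|=o_P(1)$. The rows of $(m_{ab})$ are distinct, so $f(x)=\arg\min_a\sum_c\{\bar K_c(x)-m_{ac}\}^2$ has the required property.
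\end{proof}

\subsection{Proofs of the theorems and the proposition}
\subsubsection{Proof of Theorem \ref{t1}}
We apply Theorems \ref{t3} and \ref{t4}, which are proved below. For $\theta_a=\pm1$ we have $R(\gamma)=1-q^2$, where $q$ is continuous in $\gamma$ and positive exactly when $\gamma>1$ (Deshpande et al., 2017; Lelarge and Miolane, 2019, Section 2.3). This gives (i). For (ii), note that $B=1$ and $J_{12}=1/(\varepsilon_1\varepsilon_2)$. \qed

\subsubsection{Proof of Theorem \ref{t2}}
Fix $\eta\in(0,1/2)$. Form $K$ from the last $2n_0$ observations, where $n_0=\lfloor\eta n/2\rfloor$. Put $N=n-2n_0$ and $\cE=(P,\omega_{N+1},\dots,\omega_n)$. For constants $\Lambda>1$ and $\kappa>0$, define
\[
\chi(x)=1\{|\beta(x)|\le\Lambda,\ E(\beta^2\mid\cE)\le\Lambda^{1/2}\},
\]
and let $\tilde\beta$ be $\chi\beta$ rounded towards zero to a multiple of $\kappa$. By (\ref{cen}) and Markov's inequality,
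\begin{equation}\label{chi}
P(\chi_j=0)\le C_\eta\Lambda^{-1/2},\qquad E\{(1-\chi_i)\tilde\beta_j^2\}\le\Lambda^{-1}\quad(i\ne j).
\end{equation}
The variable $\zeta_j=(y_j,\chi_j,\tilde\beta_j)$ takes a bounded number of values. For $i<j\le N$, put
\[
h_{ij}=\chi_i\chi_j(\gamma_nM_{ij}+\tilde\beta_i+\tilde\beta_j),\qquad G'_{ij}=h_{ij}/n+g_{ij}.
\]
Then $|h_{ij}|\le H$ for a constant $H$ that depends on $\Lambda$ but not on $\kappa$.

\emph{Step 1: from $G$ to $G'$.}
Observing $s/n+g$, where $g\sim N(0,I/n)$ is independent of everything else, adds at most $E\|s\|^2/(2n)$ to the information about $U$. Hence discarding the entries of $G$ with $j>N$ costs at most $C\eta n$.

Regard arrays indexed by $i<j\le N$ as vectors. Let $\mathsf P$ be the projection on the orthogonal complement of the arrays of the form $(a_i+a_j)$. Then
\[
\gamma_nM-\mathsf Ph=\gamma_n(I-\mathsf P)M+\mathsf Pf,\qquad f_{ij}=(1-\chi_i\chi_j)(\gamma_nM_{ij}+\tilde\beta_i+\tilde\beta_j).
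\]
By (\ref{chi}), $Ef_{ij}^2\le C_\eta\Lambda^{-1/2}$. The map $a\mapsto(a_i+a_j)$ has squared singular values at least $N-2$. Since $E\theta_y=0$, it follows that
\[
E\|(I-\mathsf P)M\|^2\le(N-2)^{-1}\sum_iE\Big(\sum_{j\ne i}M_{ij}\Big)^2\le Cn .
\]
With independent copies $g',g''$ of the noise, put
\[
G^{(1)}=\mathsf PG'+(I-\mathsf P)g',\qquad G^{(2)}=\frac{\gamma_nM-(1-\eta)^{1/2}\mathsf Ph}{\eta^{1/2}n}+g'' .
\]
Jointly with $U$, the array $(1-\eta)^{1/2}G^{(1)}+\eta^{1/2}G^{(2)}$ has the law of the retained part of $G$. The numerator in $G^{(2)}$ has mean squared norm at most $C\eta^2n^2+Cn+C_\eta n^2\Lambda^{-1/2}$. Consequently
\begin{equation}\label{s1}
I(U;G)\le I(U;G')+C\eta n+C_\eta(1+n\Lambda^{-1/2}).
\end{equation}

\emph{Step 2: interpolation.}
We change one column at a time, as in the tensorization of the less noisy order; see Polyanskiy and Wu (2020) for its use with independent entries. Let $O_j=(x_j,\chi_j)$ and
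\[
Y_t=\big(x_{N+1},\dots,x_n,\ O_1,\dots,O_t,\ (G'_{ij})_{i<j,\ j>t}\big),\qquad t=0,\dots,N .
\]
Then $I(U;Y_0)\ge I(U;G')$. Also, $I(U;Y_N)$ exceeds $I(U;X)$ by at most the sum of the entropies of the $\chi_j$. Using (\ref{chi}), fix $\Lambda$ so large that this sum and the last term of (\ref{s1}) are at most $\eta n$ for large $n$. The theorem follows once we show, for a suitable $\kappa$ and all large $n$, that
\begin{equation}\label{step}
I(U;Y_t)\ge I(U;Y_{t-1})-\eta\qquad(t=1,\dots,N).
\end{equation}

\emph{Step 3: one column.}
Let $\cG$ be the part common to $Y_{t-1}$ and $Y_t$. Put $\sigma=(h_{jt})_{j<t}$ and $Z=(G'_{jt})_{j<t}=\sigma/n+g$. We must compare $I(U;O_t\mid\cG)$ with $I(U;Z\mid\cG)$.

Put $U^1=U$, and draw $U^0$ from the law of $U$ given $\cG$ by independent randomization. For $O=O_t$ or $O=Z$, the information $I(U;O\mid\cG)$ is the Kullback--Leibler divergence of the law of $(\cG,U^1,O)$ from that of $(\cG,U^0,O)$. Let $\cB_s(O)$ be the corresponding risk in (\ref{KL}).

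The pairs $(\cG,U^0)$ and $(\cG,U^1)$ have the same law. Given either, the law of $Z$ is a mixture as in Lemma \ref{trig}. By joint convexity of $\chi^2$, the integrand of (\ref{KL}) for $Z$ is therefore at most $e^{4H^2}$. For $\eta'>0$, Lemma \ref{trig} provides $L$, $\cC$ and a function $T_{\cG,U}\in\cT(L,\cC)$ for each value of $(\cG,U)$. With $T^\ell=T_{\cG,U^\ell}$, these satisfy
\begin{equation}\label{near}
sE|1-T^1(Z)|^2+(1-s)E|T^0(Z)|^2\le\cB_s(Z)+\eta' .
\end{equation}
The choice can be made measurable by using rational coefficients. Note that $L$ and $\cC$ do not depend on $\kappa$.

Now condition on $\cE$. Take $w=\tau^{-1/4}\chi\xi$, and let $\omega_t$ play the role of $\omega_0$. Given $\cE$, $\omega_1,\dots,\omega_{t-1}$ and $\zeta_t$, the vector $\sigma$ is fixed and $(\omega_t,g)$ is independent of $T^\ell$. This is because $\cG$ and $U^\ell$ involve $\omega_t$ only through $\zeta_t$. Apply Lemma \ref{emul} to $\cT(L+1,\cC)$, which contains $T^\ell-\ell$, once for each of the events $A=\{\zeta_t=\zeta\}$. Summing over $\zeta$ gives
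\begin{equation}\label{transfer}
E\{|\tilde T^\ell(\sigma/n+W)-\ell|^2\wedge1\}\le E|T^\ell(Z)-\ell|^2+o(1),\qquad\ell=0,1,
\end{equation}
uniformly in $s$, $t$, the prior and $U$.

The vector $V=\{\chi_j\chi_tK(x_j,x_t)/(n\tau)^{1/2}\}_{j<t}$ is a function of $(\cG,O_t)$. By (\ref{dec}) and (\ref{cen}),
\[
E\|V-\sigma/n-W\|_1\le2\kappa+o(1),\qquad E\|W\|^2\le4 .
\]
In view of (\ref{log}), we can fix $\kappa$, depending only on $H,L,\cC,\eta'$, so that replacing $\sigma/n+W$ by $V$ changes the left side of (\ref{transfer}) by at most $\eta'$ for large $n$. The real part of $\tilde T_{\cG,U}(V)$, clipped to $[0,1]$, is a competitor in the definition of $\cB_s(O_t)$. Thus (\ref{near}) and (\ref{transfer}) give $\cB_s(O_t)\le\cB_s(Z)+3\eta'$ for all $s$ and $t$ when $n$ is large.

Restricting the integral (\ref{KL}) to $[s_0,1-s_0]$, we obtain
\[
I(U;O_t\mid\cG)\ge I(U;Z\mid\cG)-2s_0e^{4H^2}-3\eta's_0^{-3}.
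\]
Choosing first $s_0$ and then $\eta'$ small proves (\ref{step}). \qed

\subsubsection{Proof of Theorem \ref{t3}}
For the upper bound we first bound the Bayes risk under an arbitrary sequence of finitely supported priors on $\cP_n$. Let $\mmse(Y)$ be the minimum mean squared error of $M_{12}$ given $Y$. Fix a nonexceptional $\gamma'<\gamma$. Choose $\eta>0$ with $\gamma(1-2\eta)^{1/2}>\gamma'$, and put $N=\lfloor(1-2\eta)n\rfloor$.

\emph{Step 1: revealing $o(n)$ labels.}
Apply Theorem \ref{t2} to the first $N$ observations $X_N$ and the corresponding matrix $G$. Let $L=o(n)$ be positive integers such that the error term in that theorem is $o(L)$. For a small constant $\kappa$, let $U_1,\dots,U_L$ be signs that are independent given the labels, with conditional means $\kappa M_{2l-1,2l}$. Unconditionally they are independent and uniform. With $U=(U_l)$, the chain rule and exchangeability give
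\[
I(U;G)\ge L\,I(U_1;G),\qquad I(U;X_N)\le L\,I(U_1;X_N,y_3,\dots,y_{2L}).
\]
For either observation $Y$ on the right, expansion of the binary entropy gives
\[
I(U_1;Y)=\kappa^2\{\|B\|_F^2-\mmse(Y)\}/2+O(\kappa^4).
\]
Letting $n\to\infty$ and then $\kappa\to0$, we find
\begin{equation}\label{side}
\limsup\mmse(X_N,y_3,\dots,y_{2L})\le\limsup\mmse(G)\le R(\gamma').
\end{equation}

\emph{Step 2: an estimator of product form.}
This step is a version of the pinning argument of Montanari (2008). Let $\mathcal D_l$ consist of $x_3,\dots,x_N$, $y_3,\dots,y_{2L}$ and $l$ further labelled observations. Define $\phi_l(x_1)=E(\theta_{y_1}\mid\mathcal D_l,x_1)$. This is a bounded martingale in $l$, so for some $l\le n^{1/2}$ its next increment has mean square $O(n^{-1/2})$. By exchangeability, $\omega_2$ can serve as the next labelled observation. Hence
\[
E(\theta_{y_1}\mid\mathcal D_l,x_1,x_2,y_2)=\phi_l(x_1)+o(1)\quad\text{in mean square},
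\]
and the same holds with $1$ and $2$ interchanged. Conditioning first on $y_2$ and then averaging over it, we get
\[
E(M_{12}\mid\mathcal D_l,x_1,x_2)=\phi_l(x_1)^T\phi_l(x_2)+o(1)\quad\text{in mean square}.
\]
By (\ref{side}), $E\err(\phi_l)\le R(\gamma')+o(1)$.

\emph{Step 3: removing the labels.}
Fix a version of $\phi_l$ with values in the convex hull of the $\theta_a$. Substitute in it every possible value of the labels in $\mathcal D_l$. This gives a list of at most $k^{2L+l}=e^{o(n)}$ functions. The list contains $\phi_l$ and is computed from unlabelled data. Apply Lemma \ref{select} to the unused observations. The estimator $\hat\phi(x_1)^T\hat\phi(x_2)$ has Bayes risk $E\err(\hat\phi)\le R(\gamma')+o(1)$. As the priors were arbitrary, the supremum of the Bayes risks obeys the same bound.

\emph{Step 4: from Bayes to minimax.}
Let $\cP'_n$ consist of the mixtures that have Lebesgue densities and satisfy Conditions 1 to 3 with $2\delta$. Steps 1 to 3 apply to it. The estimators of $M_{12}$ bounded by $\max|m_{ab}|$ form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^{dn})$. The Bayes risk is affine in the prior, and convex and weak-$*$ lower semicontinuous in the estimator. The minimax theorem of Fan (1953) therefore gives one estimator with risk at most $R(\gamma')+o(1)$ throughout $\cP'_n$.

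Add independent $N(0,s^2I_d)$ noise to each observation. For small enough $s=s_n$, this maps all of $\cP_n$ into $\cP'_n$. Indeed, Condition 2 extends from indicators to weights in $[0,1]$, and $E\|\xi\|^2\le d\delta\Delta$ uniformly. Apply the estimator to the perturbed data, average over the added noise, and treat each pair $(i,j)$ in the same way. Letting $\gamma'\uparrow\gamma$ proves the upper bound.

\emph{Step 5: the lower bound.}
In (\ref{normal}) we have $\|\Sigma_a\|/\Delta=(n/d)^{1/2}/\gamma_n$ and $\Gamma^T\Gamma/\Delta=I_r+O_P(d^{-1/2})$. The variance in (\ref{quad}) equals $2\tau\|\Omega\|_F^2/d$. Under Condition 4, this mixture thus lies in $\cP_n$ with probability tending to one. Since estimators may be taken bounded, $\cR_n$ is at least its Bayes risk minus $o(1)$. That risk is nonincreasing in $\gamma_n$, because noise can be added. The theorem of Montanari and Wu quoted in Section 2.1 now gives $\liminf\cR_n\ge R(\gamma+)$. \qed

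\subsubsection{Proof of Theorem \ref{t4}}
\emph{Part (i).}
It suffices to obtain the exponent $(1-C\eta)\rho_n$ for small $\eta$. Use $\eta n$ observations as a pilot sample to obtain $f$ and $\hat\mu$ as in Lemma \ref{pilot}. The mean of $(\hat\mu-\mu)^T\Sigma(\hat\mu-\mu)$ is $O(\tau/n)=o(\Delta^2)$. With probability tending to one, and after renaming the classes, we therefore have
\begin{equation}\label{good}
P\{f(x)\ne y\}=o(1),\qquad(\hat\mu-\mu)^T\Sigma(\hat\mu-\mu)=o(\Delta^2).
\end{equation}
We condition on such a pilot sample.

To label an observation $x_0$ outside it, divide the remaining observations into groups $D$ of size $\ell=\lceil1/\eta\rceil+1$, discarding any remainder. For $a\ne b$, put $t_c=m_{ac}-m_{bc}$, so that $\sum_c\varepsilon_ct_c=0$ and $\sum_c\varepsilon_ct_c^2=J_{ab}$. Let $\bar t_D$ be the average of $t_{f(x_j)}$ over $D$, and put
\[
v_D=\sum_{j\in D}(t_{f(x_j)}-\bar t_D)x_j,\qquad Z_D=(x_0-\hat\mu)^Tv_D-\frac{(\ell-1)\Delta}2\sum_c\varepsilon_ct_c(m_{ac}+m_{bc}).
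\]
Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ be Catoni's function. Say that $a$ beats $b$ if $\sum_D\psi\{\Delta Z_D/(2\tau)\}>0$. Interchanging $a$ and $b$ changes the sign of this sum. Assign $x_0$ to the class that beats all others, and arbitrarily if there is none.

The $v_D$ are i.i.d.\ and do not change when $x_j$ is replaced by $x_j-\mu$. By (\ref{good}) and $\|\Sigma\|\le C\Delta$,
\[
Ev_D=(\ell-1)\operatorname{cov}(t_{f(x)},x)=(\ell-1)\sum_c\varepsilon_ct_c(\mu_c-\mu)+o(\Delta^{1/2})
\]
in norm. The matrix $V=E(v_Dv_D^T)$ satisfies $V\le C_\eta\Sigma$.

Given the values $f(x_j)$, the $x_j-\mu$ are independent, with means of norm $O(\Delta^{1/2})$. By Condition 2, their covariance matrices have Frobenius norm at most $\tau^{1/2}(1+C\delta)+C\Delta$. Also, $E\sum_{j\in D}(t_{f(x_j)}-\bar t_D)^2=(\ell-1)\{J_{ab}+o(1)\}$ and $\Delta=o(\tau^{1/2})$. Hence
\[
\|V\|_F\le(\ell-1)\tau^{1/2}\{J_{ab}+o(1)\}.
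\]

Call $\omega_0$ typical if, for all $a\ne b$,
\[
|\xi_0^TEv_D|\le\eta\Delta J_{ab}\quad\text{and}\quad\xi_0^TV\xi_0\le(1+\eta)\tau^{1/2}\|V\|_F .
\]
The first inequality fails with probability at most $C_\eta\delta$, by Condition 1 and Chebyshev's inequality. If $A$ is the event that the second fails, Condition 2 gives $(1+\eta)P(A)\le P(A)+\delta$, so that $P(A)\le\delta/\eta$.

For a typical $\omega_0$ with $y_0=a$, these bounds and (\ref{good}) give, for large $n$,
\[
E(Z_D\mid\omega_0)\ge(\ell-1)\Delta J_{ab}(1/2-2\eta),\qquad E(Z_D^2\mid\omega_0)\le(\ell-1)\tau J_{ab}(1+2\eta).
\]
Since $e^{-\psi(u)}\le1-u+u^2/2$, it follows that
\[
E[e^{-\psi\{\Delta Z_D/(2\tau)\}}\mid\omega_0]\le\exp\Big\{-(1-10\eta)\frac{(\ell-1)\Delta^2J_{ab}}{8\tau}\Big\}.
\]
There are at least $(1-3\eta)n/(\ell-1)$ independent groups. Thus $a$ fails to beat $b$ with probability at most $e^{-(1-13\eta)\rho_n}$, and $x_0$ is mislabelled with probability at most $ke^{-(1-13\eta)\rho_n}+C_\eta\delta$.

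Markov's inequality gives the stated rate outside the pilot sample. To label the pilot sample itself, repeat the procedure with a disjoint pilot sample. Match the class names by majority on the observations labelled in both runs.

\emph{Part (ii), when $n\delta\not\to0$.}
Along a subsequence, $\delta\ge c/n$ with $c>0$. Embed $\mathbb R^r$ in $\mathbb R^d$. Let $\Pi_a$ be the point mass at $\Delta^{1/2}\theta_a$, except that $\Pi_1$ moves mass $c'/n$ to $\Delta^{1/2}\theta_2$. For small $c'$, this mixture lies in $\cP_n$. About $\varepsilon_2n$ observations fall at $\Delta^{1/2}\theta_2$. Given the data, they belong to $\Pi_1$ independently, each with probability of order $1/n$. So the largest posterior probability of a partition stays bounded away from one.

\emph{Part (ii), when $n\delta\to0$.}
Pass to a subsequence on which $\rho_n\le(1-c)\log n$ with $c>0$. Condition 4 gives $d/n^3\to\infty$. The mixture (\ref{normal}) lies in $\cP_n$ with probability tending to one, as shown above. Rescale it so that $\tau=d$. Given the labels, the rows of $X$ are i.i.d.\ $N(0,\Omega)$ with $\Omega=I_n+(\Delta/d)M$, so $X^TX$ is sufficient for the labels.

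Let $Z$ be symmetric with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. When $d/n^3\to\infty$, the $n\times n$ standard Wishart matrix with $d$ degrees of freedom is within $o(1)$ in total variation of $dI_n+d^{1/2}Z$ (Jiang and Li, 2015; Bubeck et al., 2016). Thus $X^TX$ may be replaced by $d\Omega+d^{1/2}\Omega^{1/2}Z\Omega^{1/2}$.

In an eigenbasis of $\Omega$, the map $Z\mapsto\Omega^{1/2}Z\Omega^{1/2}$ multiplies $O(n)$ entries by $1+O\{\gamma_n(n/d)^{1/2}\}$ and fixes the rest. The resulting Kullback--Leibler divergence is $O(\gamma_n^2n^2/d)=o(1)$. It is therefore enough to consider the observation $\gamma_nM/n+n^{-1/2}Z$.

Let $(a,b)$ minimize $J_{ab}$. For $j$ in class $a$, let $\Upsilon_j$ be the change in the log posterior when the true label of $j$ is replaced by $b$. Condition on labels whose class proportions are $\varepsilon_c+o(1)$. The $\Upsilon_j$ are then jointly normal, with common mean $-\{4+o(1)\}\rho_n$ and common variance $\{8+o(1)\}\rho_n$. Two of them share one matrix entry, so they have a common nonnegative correlation $O(1/n)$.

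Removing the common factor, we see that $\Upsilon_j>0$ exactly when one of a family of independent standard normal variables exceeds $\{1+o_P(1)\}(2\rho_n)^{1/2}$. Since $\rho_n\le(1-c)\log n$, the number of such $j$ tends to infinity in probability. Hence the posterior probability of the true labelling tends to zero in probability. A partition corresponds to at most $k!$ labellings. So, for every $\kappa>0$, any procedure succeeds with probability at most $k!\kappa+o(1)$. \qed

\subsubsection{Proof of Proposition \ref{p1}}
Choose $a_n\to\infty$ with $a_n(1+\gamma_n^2)=o(n)$. For an integer $s$, put $p=\lceil sn^2/a_n\rceil$, $\tau=sp$, $d=sp+1$ and $\Delta=\gamma_n(\tau/n)^{1/2}$. Let the last coordinate of $x$ be $\Delta^{1/2}\theta_y$, where $\theta_y=\pm1$. Divide the other coordinates into $s$ independent blocks of length $p$. Each block is $p^{1/2}$ times a uniformly chosen signed coordinate vector.

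Then $\|\xi\|^2=\tr(\Sigma_a^2)=\tau$, $\|\Sigma_a\|=1$ and $\var(\xi^T\Omega\xi)\le(p+2)\|\Omega\|_F^2$. By (\ref{quad}), the mixture lies in $\cP_n$ if $s=s_n$ is large enough.

With $\vartheta=(\theta_{y_j})_j$, we have $X^TX=\tau I_n+pY+\Delta\vartheta\vartheta^T$, where $Y$ is an integer matrix with zero diagonal. The entries of $Y$ above the diagonal are pairwise independent, and each is nonzero with probability $\{1+o(1)\}a_n/n^2$. Hence $Y\ne0$ with probability tending to one, and the set $D$ of its nonzero rows has size $o_P(n)$. Moreover, $\|\Delta\vartheta\vartheta^T\|/p\le\gamma_n(a_n/n)^{1/2}\to0$.

Thus $\hat u_1$ is a leading eigenvector of $P_n\{Y+o(1)\}P_n$ on the orthogonal complement of $1_n$. Its eigenvalue $\lambda$ is at least $1-o_P(1)$. To see this, take a unit vector supported on a pair with $Y_{ij}\ne0$, and add a constant outside $D$ to make its entries sum to zero.

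It follows that $\hat u_1=P_nv+o_P(1)$, where $v=Y\hat u_1/\lambda$ is supported on $D$. Since $\|v-P_nv\|\le(|D|/n)^{1/2}\|v\|$, we get $\hat u_1=v+o_P(1)$. Therefore $n^{-1/2}|\vartheta^T\hat u_1|\le(|D|/n)^{1/2}\|v\|+o_P(1)=o_P(1)$. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Abbe, E., Fan, J. and Wang, K. (2022) An $\ell_p$ theory of PCA and spectral clustering. \textit{Ann. Statist.}, \textbf{50}, 2359--2385.

Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016) Testing for high-dimensional geometry in random graphs. \textit{Random Struct. Alg.}, \textbf{49}, 503--532.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: a deviation study. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{48}, 1148--1185.

Chen, X. and Yang, Y. (2021) Cutoff for exact recovery of Gaussian mixture models. \textit{IEEE Trans. Inform. Theory}, \textbf{67}, 4223--4238.

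Deshpande, Y., Abbe, E. and Montanari, A. (2017) Asymptotic mutual information for the balanced binary stochastic block model. \textit{Inf. Inference}, \textbf{6}, 125--170.

Ding, J., Hopkins, S. B. and Steurer, D. (2020) Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \textit{Adv. Neural Inf. Process. Syst.}, \textbf{33}.

Fan, K. (1953) Minimax theorems. \textit{Proc. Natl. Acad. Sci. USA}, \textbf{39}, 42--47.

Giraud, C. and Verzelen, N. (2019) Partial recovery bounds for clustering with the relaxed $K$-means. \textit{Math. Stat. Learn.}, \textbf{1}, 317--374.

Gu\'edon, O. and Vershynin, R. (2016) Community detection in sparse networks via Grothendieck's inequality. \textit{Probab. Theory Relat. Fields}, \textbf{165}, 1025--1049.

Hall, P., Marron, J. S. and Neeman, A. (2005) Geometric representation of high dimension, low sample size data. \textit{J. R. Statist. Soc.} B, \textbf{67}, 427--444.

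Huang, C. and Gu, Y. (2025) Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

Jana, S., Fan, J. and Kulkarni, S. (2024) A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574.

Jiang, T. and Li, D. (2015) Approximation of rectangular beta-Laguerre ensembles and large deviations. \textit{J. Theoret. Probab.}, \textbf{28}, 804--847.

Jung, S. and Marron, J. S. (2009) PCA consistency in high dimension, low sample size context. \textit{Ann. Statist.}, \textbf{37}, 4104--4130.

K\"orner, J. and Marton, K. (1977) Comparison of two noisy channels. In \textit{Topics in Information Theory}, 411--423. Amsterdam: North-Holland.

Krzakala, F., Xu, J. and Zdeborov\'a, L. (2016) Mutual information in rank-one matrix estimation. \textit{IEEE Information Theory Workshop}, 71--75.

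Ledoux, M. and Talagrand, M. (1991) \textit{Probability in Banach Spaces}. Berlin: Springer.

Lei, J. and Rinaldo, A. (2015) Consistency of spectral clustering in stochastic block models. \textit{Ann. Statist.}, \textbf{43}, 215--237.

Lelarge, M. and Miolane, L. (2019) Fundamental limits of symmetric low-rank matrix estimation. \textit{Probab. Theory Relat. Fields}, \textbf{173}, 859--929. Numbering as in arXiv:1611.03888.

Makur, A. and Polyanskiy, Y. (2018) Comparison of channels: criteria for domination by a symmetric channel. \textit{IEEE Trans. Inform. Theory}, \textbf{64}, 5704--5725.

McLeish, D. L. (1974) Dependent central limit theorems and invariance principles. \textit{Ann. Probab.}, \textbf{2}, 620--628.

Montanari, A. (2008) Estimating random variables from random sparse observations. \textit{Eur. Trans. Telecommun.}, \textbf{19}, 385--403.

Montanari, A. and Wu, Y. (2024) Fundamental limits of low-rank matrix estimation with diverging aspect ratios. \textit{Ann. Statist.}, \textbf{52}. arXiv:2211.00488.

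Ndaoud, M. (2022) Sharp optimal recovery in the two component Gaussian mixture model. \textit{Ann. Statist.}, \textbf{50}, 2096--2126.

Polyanskiy, Y. and Wu, Y. (2020) Application of the information-percolation method to reconstruction problems on graphs. \textit{Math. Stat. Learn.}, \textbf{2}, 1--24.

Yaskov, P. (2016) Necessary and sufficient conditions for the Marchenko--Pastur theorem. \textit{Electron. Commun. Probab.}, \textbf{21}, no.\ 73.

Yata, K. and Aoshima, M. (2015) Principal component analysis based clustering for high-dimension, low-sample-size data. arXiv:1503.04525.

\endgroup
\end{document}
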